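# Signs Suffice: A Short Proof of the Minimax Rates for Correlation Across Privacy Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two servers hold the two coordinates of $n$ independent pairs $(X_i,Y_i)$, and each may publish only a differentially private message. Chakraborty, Auddy and Cai gave the minimax rates for estimating the correlation in this setting, with and without one-way interaction. We give a short, self-contained proof of these rates. We compare the correlations $\rho$ and $-\rho$ after conditioning on the absolute values of all observations. This leaves a problem about random signs, which is settled by the chain rule and a change of one pair at a time. The proof uses no Fisher information, removes a regularity assumption from the original argument, and allows $\delta_1,\delta_2=O(1/n)$. For Gaussian data the rates hold up to constants. For general sub-Gaussian data, we show that one term of the interactive rate needs a factor $\log^2 n$ in place of the stated $\log n$, and that this factor suffices.

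## 1 Introduction

In vertical federated learning, different institutions record different features of the same people. No institution can see on its own how the features depend on each other, and privacy rules limit what can be exchanged. The most basic statistical question in this setting is how well a single correlation can be estimated. Chakraborty et al. [2025] address it in their Theorems 1.1 and 1.2. Our purpose is to give an elementary proof of those rates.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with means zero, variances one and correlation $\rho=\mathbb E(XY)$. Server 1 holds $\mathbf X=(X_i)$ and publishes $T_1$. Server 2 holds $\mathbf Y=(Y_i)$ and publishes $T_2$. Messages take values in standard Borel spaces, and an estimator is a function of the transcript $(T_1,T_2)$. A randomized map $T$ is $(\varepsilon,\delta)$-differentially private (DP) if
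$$
\mathbb P(T(\mathbf x)\in A)\le e^{\varepsilon}\,\mathbb P(T(\mathbf x')\in A)+\delta
$$
for all events $A$ and all inputs $\mathbf x,\mathbf x'$ that differ in one entry.

We consider two models. The class $\mathcal G$ consists of the standardized bivariate Gaussian laws with $\rho\in[-1,1]$. For a fixed $\sigma\ge1$, the sub-Gaussian class $\mathcal S\supset\mathcal G$ consists of all standardized laws satisfying
$$
\mathbb P(|X|>t)\vee\mathbb P(|Y|>t)\le 2e^{-t^2/(2\sigma^2)}\qquad\text{for all }t>0.
$$

### 1.1 Main results

We assume that $n\ge2$ and that, for a constant $C$,
$$
0<\varepsilon_1,\varepsilon_2\le C,\qquad 0\le\delta_1,\delta_2\le C/n. \tag{1}
$$
This includes the range $\delta_1,\delta_2=o(1/n)$ of the original theorems. Constants in $\lesssim$ and $\asymp$ depend only on $C$ and $\sigma$. Rates are capped at one because the estimator $\widehat\rho=0$ has risk at most one.

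#### 1.1.1 Non-interactive protocol

In a non-interactive (NI) protocol, Server $k$ computes an $(\varepsilon_k,\delta_k)$-DP message from its own data and its own randomness. For a class of laws $\mathcal P$, write
$$
R_{\rm NI}(\mathcal P)=\inf\ \sup_{P\in\mathcal P}\mathbb E_P(\widehat\rho-\rho)^2,
$$
where the infimum is over these protocols and all estimators.

**Theorem 1.1.** *Let $\psi_{\rm NI}=\frac1{n\varepsilon_1^2}+\frac1{n\varepsilon_2^2}$. Under (1),*
$$
R_{\rm NI}(\mathcal G)\asymp 1\wedge\psi_{\rm NI},
\qquad
1\wedge\psi_{\rm NI}\lesssim R_{\rm NI}(\mathcal S)\lesssim 1\wedge(\psi_{\rm NI}\log n).
$$

This is Theorem 1.1 of Chakraborty et al. [2025]. Their factor $L_n=O(\log n)$ is a constant in the Gaussian model.

Zare Moayedi et al. [2026] extend the non-interactive rate to covariance matrices under pure and concentrated DP. They bound the mutual information between a message and its input, and then apply a strong data processing inequality for Gaussian channels. When $\delta>0$ that mutual information can be infinite, since a server may publish its data with probability $\delta$. Working with signs avoids this obstacle and needs no such inequality.

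#### 1.1.2 Interactive protocol

In an interactive (INT) protocol, one server speaks first and the other may use its message. If Server 1 speaks first, then $T_1(\mathbf X)$ must be $(\varepsilon_1,\delta_1)$-DP, and $T_2(\mathbf Y,s)$ must be $(\varepsilon_2,\delta_2)$-DP in $\mathbf Y$ for each value $s$ of $T_1$. This convention is spelled out in Auddy et al. [2026, Definition 2.4], and Remark A.1 covers a weaker one. We define $R_{\rm INT}$ as above, allowing either order of speaking.

**Theorem 1.2.** *Let $\psi_{\rm INT}=\frac1{n(\varepsilon_1\vee\varepsilon_2)^2}+\frac1{n^2\varepsilon_1^2\varepsilon_2^2}$. Under (1),*
$$
R_{\rm INT}(\mathcal G)\asymp 1\wedge\psi_{\rm INT},
$$
$$
1\wedge\psi_{\rm INT}\lesssim R_{\rm INT}(\mathcal S)\lesssim
1\wedge\left(\frac{\log n}{n(\varepsilon_1\vee\varepsilon_2)^2}+\frac{\log^2 n}{n^2\varepsilon_1^2\varepsilon_2^2}\right).
$$

For the Gaussian family this is Theorem 1.2 of Chakraborty et al. [2025], again with constant $L_n$. Over $\mathcal S$ it gives $L_n=O(\log n)$ whenever $n(\varepsilon_1\wedge\varepsilon_2)^2\ge\log n$. Without a restriction on the budgets, the claim $L_n=O(\log n)$ is false over $\mathcal S$: Theorem 4.2 shows that the squared logarithm is necessary. The variance bound in the original proof has $\log^4 n$ in this term.

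The main simplification is in the lower bounds. The original argument bounds the Fisher information of the transcript at $\rho=0$, using a matrix trace inequality and tail estimates for products of conditional expectations. It then applies the van Trees inequality. This step assumes that the information near zero is comparable to its value at zero (their condition (16)), and the resulting bounds are stated for $\delta_k=o(n^{-1-\omega})$. Auddy et al. [2026] develop the Fisher information method further for vertical regression. Our lower bounds come from one two-point comparison, and the only outside result they need beyond elementary probability is Pinsker's inequality.

Several ingredients have precedents. Revealing one party's data and bounding the divergence from independence goes back to Ahlswede and Csiszár [1986], and Hadar et al. [2019] use it for correlation estimation. McGregor et al. [2010] bound the information that private protocols reveal about bits. Amorino and Gloter [2023] show, under componentwise local privacy, that privacy factors multiply when two laws have equal marginals. Changing one record at a time is standard in private testing; see Acharya et al. [2021]. Conditioning on magnitudes is a familiar symmetrization device. Our contribution is to use it to reduce the Gaussian problem exactly to signs, where these ideas take a few lines each.

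Sections 2 and 3 describe one estimator for each protocol class. Section 4 states the lower bounds, and Section 5 concludes. Appendix A contains all proofs.

## 2 Non-interactive estimation

Write $[x]_\lambda$ for the projection of $x$ onto $[-\lambda,\lambda]$. In this section and the next, $(X,Y)$ is any standardized pair, $\lambda\ge1$, and
$$
\kappa=\mathbb E(X^2Y^2),\qquad
\mathcal E=\Big\{\max_i\,(|X_i|\vee|Y_i|)\le\lambda\Big\}.
$$
We use the Laplace mechanism of Dwork et al. [2006]: if changing one record moves a statistic by at most $\Delta$ in $\ell_1$ norm, then adding independent $\mathrm{Laplace}(\Delta/\varepsilon)$ noise to its coordinates is $(\varepsilon,0)$-DP. A $\mathrm{Laplace}(b)$ variable has mean zero and variance $2b^2$.

The estimator is the batch estimator of Chakraborty et al. [2025], with both servers using the smaller budget $\varepsilon=\varepsilon_1\wedge\varepsilon_2$. Set $m=\lceil\lambda^2/\varepsilon^2\rceil$. If $m>n$, output zero. Otherwise take $J=\lfloor n/m\rfloor$ disjoint batches $B_1,\dots,B_J$ of size $m$, and release
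$$
(T_1)_j=\sum_{i\in B_j}[X_i]_\lambda+\xi_j,\qquad
(T_2)_j=\sum_{i\in B_j}[Y_i]_\lambda+\zeta_j,
$$
where all $\xi_j,\zeta_j$ are independent $\mathrm{Laplace}(2\lambda/\varepsilon)$ variables. Define
$$
\widehat\rho_{\rm NI}=\Big[\frac1{Jm}\sum_{j=1}^J(T_1)_j(T_2)_j\Big]_1 .
$$

**Theorem 2.1.** *This is an NI protocol with $\delta_1=\delta_2=0$, and*
$$
\mathbb E(\widehat\rho_{\rm NI}-\rho)^2\lesssim
\frac{(1+\kappa)\lambda^2}{n(\varepsilon_1\wedge\varepsilon_2)^2}+\mathbb P(\mathcal E^c).
$$

## 3 Interactive estimation

By symmetry, suppose that $\varepsilon_1\ge\varepsilon_2$, and put $\theta=\tanh(\varepsilon_1/2)$. Server 1 releases conditionally independent signs $Z_1,\dots,Z_n\in\{-1,1\}$ with
$$
\mathbb E(Z_i\mid\mathbf X)=\theta\,[X_i]_\lambda/\lambda .
$$
This is randomized response [Warner, 1965] in its form for bounded inputs [Duchi et al., 2018]. Server 2's message and the estimator are
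$$
T_2=\sum_{i=1}^nZ_i[Y_i]_\lambda+\zeta,\qquad
\widehat\rho_{\rm INT}=\Big[\frac{\lambda T_2}{n\theta}\Big]_1,
$$
where $\zeta\sim\mathrm{Laplace}(2\lambda/\varepsilon_2)$ is independent noise. On sign data this is the interactive protocol of Chakraborty et al. [2025]. Using it for all data removes their second truncation step.

**Theorem 3.1.** *This is an INT protocol with $\delta_1=\delta_2=0$, and*
$$
\mathbb E(\widehat\rho_{\rm INT}-\rho)^2\lesssim
\frac\kappa n+\frac{\lambda^2}{n(\varepsilon_1\vee\varepsilon_2)^2}
+\frac{\lambda^4}{n^2\varepsilon_1^2\varepsilon_2^2}+\mathbb P(\mathcal E^c).
$$

## 4 Minimax lower bounds

The results of this section do not require (1). We write $\tau_k=\varepsilon_k+\delta_k$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Pinsker's inequality states that $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

### 4.1 Private protocols on signs

Privacy enters only through the following fact about a single bit.

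**Lemma 1.** *Let $U$ be a uniform sign, and let $T$ be an $(\varepsilon,\delta)$-DP release of $U$, with law $P_\pm$ given $U=\pm1$. Then*
$$
\mathrm{TV}(P_+,P_-)\le\varepsilon+\delta,\qquad
\mathbb E\big[\mathbb E(U\mid T)^2\big]\le\varepsilon^2+2\delta .
$$

For $r\in[-1,1]^n$, let $(U_i,V_i)$ be independent pairs of signs with
$$
\mathbb P(U_i=u,\,V_i=v)=\frac{1+r_iuv}{4}. \tag{2}
$$
Give $\mathbf U$ to Server 1 and $\mathbf V$ to Server 2, and let $Q_r$ be the law of the transcript.

**Lemma 2.** *For every INT protocol in which Server 1 speaks first,*
$$
\mathrm{TV}(Q_r,Q_{-r})\le 2\sqrt{\varepsilon_1^2+\delta_1}\;\|r\|_2, \tag{3}
$$
$$
\mathrm{TV}(Q_r,Q_{-r})\le \tau_1\tau_2\,\|r\|_1. \tag{4}
$$

### 4.2 Gaussian distributions

Given their absolute values, Gaussian pairs have signs distributed as in (2). Lemma 2 therefore yields the following bound, which serves both protocol classes.

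**Theorem 4.1.** *Let $D=\sqrt{n(\varepsilon_1^2+\delta_1)}\wedge n\tau_1\tau_2$. For every INT protocol in which Server 1 speaks first, and every estimator,*
$$
\sup_{P\in\mathcal G}\mathbb E_P(\widehat\rho-\rho)^2\ge\frac1{256\,(1\vee D^2)} .
$$

### 4.3 Sub-Gaussian distributions

The next result is not used to prove Theorems 1.1 and 1.2. It explains the squared logarithm. The construction places the signal on a rare event, as in the lower bounds for private mean estimation of Barber and Duchi [2014].

**Theorem 4.2.** *If $N=n\tau_1\tau_2\ge2$, then $R_{\rm INT}(\mathcal S)\gtrsim(\log N)^2/N^2$.*

**Remark 4.1.** Take $\varepsilon_1=1$, $\varepsilon_2=n^{-3/4}$ and $\delta_1=\delta_2=0$. Then $N=n^{1/4}$ and $\psi_{\rm INT}\asymp n^{-1/2}$. Theorems 1.2 and 4.2 give $R_{\rm INT}(\mathcal S)\asymp\psi_{\rm INT}\log^2n$ for $n\ge16$.

## 5 Discussion

The two terms of the interactive rate correspond to the two norms in Lemma 2. The $\ell_2$ bound charges only the server that speaks first. Without interaction either server can be regarded as first, so the stricter budget sets the rate. The $\ell_1$ bound charges both servers, whichever speaks first.

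We have not addressed the confidence intervals of Chakraborty et al. [2025], or whether the single logarithms in the sub-Gaussian upper bounds are necessary.

## References

J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. In *Algorithmic Learning Theory*, 2021.

R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32(4), 1986.

C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.

A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

R. F. Barber and J. C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

A. Chakraborty, A. Auddy, and T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. In *Advances in Neural Information Processing Systems 38*, 2025.

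J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521), 2018.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *ACM Symposium on Theory of Computing*, 2019.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *IEEE Symposium on Foundations of Computer Science*, 2010. Corrected version: ECCC TR11-106.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309), 1965.

R. Zare Moayedi, M. H. Yassaee, P. Halvachi, and A. Najafi. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.

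## A Proofs

*Proof of Theorems 1.1 and 1.2.*

*Upper bounds over $\mathcal G$.* Apply Theorems 2.1 and 3.1 to $(\operatorname{sign}X,\operatorname{sign}Y)$, with $\lambda=\kappa=1$ and $\mathbb P(\mathcal E^c)=0$. By Sheppard's classical formula, this pair has correlation $\frac2\pi\arcsin\rho$. Applying the $\frac\pi2$-Lipschitz map $t\mapsto\sin(\pi t/2)$ to either estimate gives an estimate of $\rho$ with the same order of risk.

*Upper bounds over $\mathcal S$.* Apply the same theorems to $(X,Y)$ with $\lambda=2\sigma\sqrt{\log n}$. The tail assumption gives $\kappa\le(\mathbb EX^4\,\mathbb EY^4)^{1/2}\le16\sigma^4$, and a union bound gives $\mathbb P(\mathcal E^c)\le4/n$. In both models, terms of order $1/n$ are absorbed because $\varepsilon_1,\varepsilon_2\le C$.

*Lower bounds.* Since $\mathcal G\subset\mathcal S$, it suffices to treat $\mathcal G$. By (1),
$$
n(\varepsilon_1^2+\delta_1)\le n\varepsilon_1^2+C,\qquad
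n\tau_1\tau_2\le n\varepsilon_1\varepsilon_2+3C^2.
$$
Theorem 4.1 and its mirror image show that, if Server $k$ speaks first, the maximal risk is at least a constant times
$$
1\wedge\left(\frac1{n\varepsilon_k^2}+\frac1{n^2\varepsilon_1^2\varepsilon_2^2}\right).
$$
For either $k$ this is at least $1\wedge\psi_{\rm INT}$. An NI protocol is an INT protocol in both orders, so it obeys the bound for both values of $k$. This gives the order $1\wedge\psi_{\rm NI}$. □

### A.1 Proofs of the upper bounds

*Proof of Theorem 2.1.* Changing one record moves at most one batch sum, by at most $2\lambda$. Hence each message is $(\varepsilon,0)$-DP. Note that $m\le(1+C^2)\lambda^2/\varepsilon^2$. If $m>n$, the risk is at most $1<m/n$ and we are done.

Otherwise $J\ge n/(2m)$. Let $\widetilde\rho$ be the same statistic with all clipping removed. On $\mathcal E$ we have $\widehat\rho_{\rm NI}=[\widetilde\rho\,]_1$, so
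$$
\mathbb E(\widehat\rho_{\rm NI}-\rho)^2\le\mathbb E(\widetilde\rho-\rho)^2+4\,\mathbb P(\mathcal E^c).
$$
The sums $S=\sum_{i\in B_1}X_i$ and $S'=\sum_{i\in B_1}Y_i$ satisfy $\mathbb E(SS')=m\rho$, $\mathbb ES^2=\mathbb ES'^2=m$, and
$$
\mathbb E(S^2S'^2)=m\kappa+m(m-1)(1+2\rho^2)\le(\kappa+3)m^2.
$$
The noise variance is $v=8\lambda^2/\varepsilon^2\le8m$, so
$$
\mathbb E\big[(S+\xi_1)^2(S'+\zeta_1)^2\big]=\mathbb E\big[(S^2+v)(S'^2+v)\big]\le(\kappa+83)m^2 .
$$
The batches are independent. Thus $\widetilde\rho$ is unbiased, with variance at most $(\kappa+83)/J\le2(\kappa+83)m/n$. □

*Proof of Theorem 3.1.* Each value of $Z_i$ has conditional probability between $(1-\theta)/2$ and $(1+\theta)/2$. Since $(1+\theta)/(1-\theta)=e^{\varepsilon_1}$, the first message is $(\varepsilon_1,0)$-DP. For fixed signs $Z_i$, the sum in $T_2$ has sensitivity at most $2\lambda$, so the second message is $(\varepsilon_2,0)$-DP.

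Condition on a data set in $\mathcal E$. Then $\lambda T_2/(n\theta)$ has mean $\frac1n\sum_iX_iY_i$ and variance at most
$$
\frac{\lambda^2}{n^2\theta^2}\Big(\sum_iY_i^2+\frac{8\lambda^2}{\varepsilon_2^2}\Big).
$$
Projection onto $[-1,1]$ does not increase the error, and off $\mathcal E$ the squared error is at most 4. Averaging over the data gives
$$
\mathbb E(\widehat\rho_{\rm INT}-\rho)^2\le
\frac\kappa n+\frac{\lambda^2}{n\theta^2}+\frac{8\lambda^4}{n^2\theta^2\varepsilon_2^2}+4\,\mathbb P(\mathcal E^c).
$$
Finally, $\theta\gtrsim\varepsilon_1$ because $\varepsilon_1\le C$. □

### A.2 Proofs of the lower bounds

Both proofs use Le Cam's two-point argument. Suppose that two data laws have correlations $\pm\rho$, with $\rho>0$, and that their transcript laws satisfy $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\frac12$. Then
$$
\max_\pm\mathbb E_\pm(\widehat\rho\mp\rho)^2
\ge\frac{\rho^2}2\big\{\mathbb P_+(\widehat\rho\le0)+\mathbb P_-(\widehat\rho>0)\big\}
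\ge\frac{\rho^2}4. \tag{5}
$$

*Proof of Theorem 4.1.* Compare the Gaussian laws with correlations $\pm\rho$, where $\rho=1/(8(1\vee D))$. The map $(x,y)\mapsto(x,-y)$ exchanges these laws. Hence the magnitudes $(|X_i|,|Y_i|)_{i\le n}$ have the same distribution under both. Condition on the magnitudes.

The Gaussian density depends on the signs only through the factor $\exp\{\pm\rho xy/(1-\rho^2)\}$. The pairs of signs are therefore conditionally independent and follow (2) with parameter $\pm r$, where
$$
r_i=\tanh\frac{\rho\,|X_iY_i|}{1-\rho^2},
\qquad
\mathbb E r_i^2\le\frac{\rho^2(1+2\rho^2)}{(1-\rho^2)^2}\le4\rho^2 .
$$
In particular, $\mathbb E\|r\|_2\le2\rho\sqrt n$ and $\mathbb E\|r\|_1\le2\rho n$.

With the magnitudes fixed, changing one sign changes one record. The protocol is thus a protocol on signs with the same privacy parameters, and it is the same protocol under both hypotheses. Apply (3) and (4), and average over the magnitudes:
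$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le
4\rho\sqrt{n(\varepsilon_1^2+\delta_1)}\ \wedge\ 2\rho\,n\tau_1\tau_2
\le4\rho D\le\tfrac12 .
$$
Now (5) gives the claim. □

*Proof of Theorem 4.2.* Let $X$ be standard normal, and choose $t$ so that $\mathbb P(|X|>t)=1/(2N)$. Then $t^2\asymp\log N$. On $\{|X|>t\}$, put $Y=\pm X$ according to the hypothesis. Elsewhere, let $Y$ be $X$ times an independent uniform sign.

Both laws have standard normal marginals, so they belong to $\mathcal S$. Their correlations are $\pm\rho$, where
$$
\rho=\mathbb E\big[X^2\mathbf 1\{|X|>t\}\big]\ge t^2/(2N).
$$
The magnitudes have the same distribution under both laws. Given the magnitudes, the signs follow (2) with parameter $\pm r$, where $r_i=\mathbf 1\{|X_i|>t\}$. Bound (4) is symmetric in the servers, so for either order of speaking,
$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tau_1\tau_2\,\mathbb E\|r\|_1=\tfrac12.
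$$
Apply (5). □

### A.3 Proofs of the lemmas

*Proof of Lemma 1.* Multiply the privacy inequality by $e^{-\varepsilon}$ and use $1-e^{-\varepsilon}\le\varepsilon$. For every event $A$, this gives
$$
P_+(A)-P_-(A)\le\varepsilon P_+(A)+\delta,
$$
which proves the first claim. Let $W=\mathbb E(U\mid T)$. Since $P_+(A)\le2\,\mathbb P(T\in A)$,
$$
\mathbb E\big[W\mathbf 1\{T\in A\}\big]=\tfrac12\{P_+(A)-P_-(A)\}\le\varepsilon\,\mathbb P(T\in A)+\delta/2 .
$$
Taking $A$ to be the set where $W>\varepsilon$ gives $\mathbb E(W-\varepsilon)_+\le\delta/2$. The same holds for $-W$, so
$$
\mathbb E(|W|-\varepsilon)_+\le\delta. \tag{6}
$$
Since $|W|\le1$, we have $W^2\le\varepsilon^2+2(|W|-\varepsilon)_+$. The second claim follows. □

*Proof of Lemma 2.*

*Proof of (3).* The transcript is generated from $(T_1,\mathbf V)$ by a rule that does not depend on $r$. It therefore suffices to compare the laws $\Lambda_r$ of $(T_1,\mathbf V)$. Take all expectations under parameter $r$, and put
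$$
M_i=\mathbb E(V_i\mid T_1,V_1,\dots,V_{i-1}).
$$
The law of $T_1$ does not depend on $r$, because $\mathbf U$ is always uniform. Given $T_1$, the probability mass function of $\mathbf V$ is $2^{-n}\prod_i(1+M_iV_i)$ under $\Lambda_r$, and $2^{-n}$ under $\Lambda_0$. Hence
$$
\mathrm{KL}(\Lambda_r\|\Lambda_0)=\sum_i\mathbb E\log(1+M_iV_i)
\le\sum_i\mathbb E(M_iV_i)=\sum_i\mathbb EM_i^2 .
$$
Let $\mathcal F_i$ be generated by all pairs except the $i$th. Since $T_1$ is computed from $\mathbf U$ and independent randomness, $\mathbb E(V_i\mid T_1,\mathcal F_i,U_i)=r_iU_i$. By Jensen's inequality and the tower property,
$$
\mathbb EM_i^2\le\mathbb E\big[\mathbb E(V_i\mid T_1,\mathcal F_i)^2\big]
=r_i^2\,\mathbb E\big[\mathbb E(U_i\mid T_1,\mathcal F_i)^2\big]
\le r_i^2(\varepsilon_1^2+2\delta_1).
$$
The last step is Lemma 1: given $\mathcal F_i$, the sign $U_i$ is uniform and $T_1$ is an $(\varepsilon_1,\delta_1)$-DP release of it.

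Pinsker's inequality now gives $\mathrm{TV}(\Lambda_r,\Lambda_0)\le\sqrt{\varepsilon_1^2+\delta_1}\,\|r\|_2$. The same holds for $-r$, and (3) follows by the triangle inequality.

*Proof of (4).* Pass from $r$ to $-r$ one coordinate at a time. At step $i$, condition on all the other pairs, whose law does not change in this step. Let $a_u(ds)$ be the law of $T_1$ when $U_i=u$. Let $b_v(dt\mid s)$ be the law of $T_2$ when $V_i=v$ and $T_1=s$. By (2), the conditional laws of the transcript before and after the step differ by
$$
\frac{r_i}2\sum_{u,v=\pm1}uv\;a_u(ds)\,b_v(dt\mid s)
=\frac{r_i}2\,(a_+-a_-)(ds)\,(b_+-b_-)(dt\mid s). \tag{7}
$$
By Lemma 1, the signed measure $a_+-a_-$ has total absolute mass at most $2\tau_1$. For every $s$, the signed measure $(b_+-b_-)(\cdot\mid s)$ has total absolute mass at most $2\tau_2$. So (7) has total absolute mass at most $2|r_i|\tau_1\tau_2$, and step $i$ costs at most $|r_i|\tau_1\tau_2$ in total variation. Averaging over the other pairs and summing over $i$ proves (4). □

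**Remark A.1.** One could weaken the requirement on the second server, asking only that the pair $(T_1,T_2)$ be $(\varepsilon_2,\delta_2)$-DP in $\mathbf Y$ for each fixed $\mathbf X$. Theorems 1.1 and 1.2 remain true.

The proof of (3) is unaffected. In (7), let $d(s)=\mathrm{TV}(b_+(\cdot\mid s),b_-(\cdot\mid s))\le1$ and $W=\mathbb E(U_i\mid T_1)$, still conditioning on the other pairs. The weaker requirement gives $\mathbb E\,d(T_1)\le\tau_2$. Since $|a_+-a_-|=|W|(a_++a_-)$, inequality (6) shows that step $i$ costs at most
$$
|r_i|\,\mathbb E\big[|W|\,d(T_1)\big]\le|r_i|(\varepsilon_1\tau_2+\delta_1).
$$
Under (1), $n(\varepsilon_1\tau_2+\delta_1)\le n\varepsilon_1\varepsilon_2+C^2+C$, so the lower bounds follow as before.
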